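# A yes-or-no pricing problem for solving linear programs to high accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a pricing step must reveal in order to solve a linear program with $m$ rows and any number of columns. Let $\kappa$ be a known error-bound (Hoffman) constant of the dual, and let $\varepsilon$ be the factor by which the gap of the Lagrangian bound is to be reduced. We give a randomized algorithm that only asks whether the minimum reduced cost is below a threshold, and never sees a column. For every $\chi\in(0,1]$, it finds the required dual vector with $(1+\chi)\,m\log_2(1/\varepsilon)+\mathrm{poly}(m,\ln\kappa,1/\chi)$ questions on average. This is asymptotically one question per bit of the solution, which is optimal. If the value of the minimum reduced cost is returned, the same algorithm converges super-geometrically. It then needs $O(m\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ calls once $\ln(1/\varepsilon)$ exceeds a polynomial in $m$ and $\ln\kappa$. For $\kappa\ge4m$, this order is optimal even if columns are returned. The upper bounds extend to Lipschitz convex functions with a linear error bound, for which the general derivative-free methods have a leading term quadratic in the dimension.

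**Key Words:** Linear program, pricing problem, membership oracle, derivative-free optimization, error bound, super-geometric rate.

## 1 Introduction

This paper presents an algorithm that solves the dual of a linear program LP from the minimum reduced cost alone. The starting point is the linear fractional pricing algorithm (LFP) of Bouarab, Desaulniers and Desrosiers [4]. There the minimum reduced cost reaches zero at a super-geometric rate, but one pricing step can be as hard as LP itself. We ask what rate is possible when the pricing step is instead made as weak as possible. Our algorithm has two features:

- it uses no column, only a comparison of the minimum reduced cost with a threshold;
- apart from occasional calibrations and checks, $m$ comparisons almost halve the error of the dual vector, where $m$ is the number of rows.

Let $\kappa$ be a known constant for the dual error bound (3). Such a constant exists for every solvable linear program, degenerate or not, and it does not depend on the costs. Let $\varepsilon$ be the required reduction of the gap, and put $\lambda=\ln(1/\varepsilon)$. Theorem 1 shows that, for every $\chi\in(0,1]$,
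$$(1+\chi)\,m\log_2(1/\varepsilon)+\mathrm{poly}(m,\ln\kappa,1/\chi)$$
comparisons suffice on average. If the value of the minimum reduced cost is available, $(2+o(1))\,m\lambda/\ln\lambda$ calls suffice for fixed $m$ and $\kappa$. Theorem 2 shows, for $\kappa\ge 4m$, that the first leading term is optimal. It also shows that the second is within a factor of two of optimal, even among algorithms that receive the columns.

Cutting plane methods need $O(m\lambda)$ calls, but each call must return a column. The general methods that work without columns have a leading term of at least $m^2\lambda$, see Section 3. Our result shows that, under an error bound, the lack of derivatives costs only an additive term. That term is a polynomial of high degree, so the improvement concerns high accuracy, or exact solution with long cost coefficients.

Section 2 defines the pricing problem and states the algorithm. Section 3 compares it with earlier work. Section 4 shows that, at most scales, the minimum reduced cost at $m$ well chosen points is almost an invertible affine function of the dual error. Section 5 derives the convergence rates, some special cases and the lower bounds. Section 6 concludes.

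## 2 The pricing step as a decision problem

Let LP and its dual be
$$z^\star:=\min\{c^\intercal x \mid Ax=b,\ x\ge0\}=\max\{b^\intercal\pi \mid A^\intercal\pi\le c\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has columns $a_j$. The vector $b$ is known. The columns and their costs are accessible only through pricing.

**Notation.** The symbol $\|\cdot\|$ denotes the maximum norm. Distances, diameters and Lipschitz constants refer to this norm unless stated otherwise. The cube with center $y$ and radius $R$ is $C(y,R)$, the unit vectors are $e_j$, and $\alpha_+=\max\{\alpha,0\}$. We write $\mathrm{poly}(\cdot)$ for a polynomial with absolute coefficients.

We assume that two numbers $a$ and $\sigma$ are known such that $\|a_j\|_1\le a$ for all $j$ and some optimal solution satisfies $\mathbf 1^\intercal x^\star\le\sigma/2$. Dividing $A$ and $c$ by $a$, and $b$ by $a\sigma$, changes neither the feasible nor the optimal dual vectors. We therefore take $a=\sigma=1$.

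### 2.1 The pricing problem

Let $\mu(\pi):=\min_j\,(c_j-\pi^\intercal a_j)$ be the minimum reduced cost, and let $\psi(\pi):=(-\mu(\pi))_+$. We distinguish three kinds of pricing calls at $\pi$, each of which can simulate the preceding one.

- A *decision call* with threshold $\alpha$ tells whether $\psi(\pi)\le\alpha$.
- A *value call* returns $\psi(\pi)$.
- A *full call* returns a column of minimum reduced cost, with its cost, if $\mu(\pi)<0$. Otherwise it reports that $\pi$ is feasible.

The Lagrangian bound at $\pi$ is $b^\intercal\pi-\psi(\pi)$. Because $b^\intercal\pi=\sum_jx_j^\star\,\pi^\intercal a_j\le z^\star+\psi(\pi)/2$, its gap satisfies
$$\operatorname{gap}(\pi):=z^\star-b^\intercal\pi+\psi(\pi)\ \ge\ \psi(\pi)/2.\tag{2}$$
Thus $\operatorname{gap}(\pi)\le h$ implies $\mu(\pi)\ge-2h$ and $|b^\intercal\pi-z^\star|\le h$. The gap vanishes exactly on the set $S$ of optimal dual vectors. By Hoffman's theorem [9], there is a constant $\kappa\ge1$, depending only on $A$ and $b$, such that
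$$\operatorname{dist}(\pi,S)\le\kappa\operatorname{gap}(\pi)\qquad\text{for all }\pi.\tag{3}$$

The analysis uses only a few properties of this setting. A *$\kappa$-instance* of dimension $d$, where $\kappa\ge1$, is a function $f=\psi+\ell$ on $\mathbb R^d$ such that:

1. $\psi$ is convex, nonnegative and 1-Lipschitz, and $\ell$ is a known 1-Lipschitz affine function;
2. the set $S$ of minimizers of $f$ is nonempty, and $\psi=0$ on $S$;
3. inequality (3) holds with $\operatorname{gap}:=f-\min f$.

LP gives a $\kappa$-instance of dimension $m$ with $\ell(\pi)=-b^\intercal\pi$.

**The task.** Given $\kappa$, a point $\pi^0$, a number $h_0>0$ with $\operatorname{gap}(\pi^0)\le h_0$, and $\varepsilon\in(0,1)$, find a point with gap at most $\varepsilon h_0$. A randomized algorithm must always return a correct point. Its cost is the expected number of calls.

### 2.2 Interpretation

Suppose that LP has only the $m$ columns of a nondegenerate optimal basis, so that $\psi(\pi)=\max_i\,(a_i^\intercal(\pi-\pi^\star))_+$. Choose $u_i$ with $A^\intercal u_i=e_i$. If an estimate $y$ satisfies $\|A^\intercal(y-\pi^\star)\|\le\tau/2$, then
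$$\psi(y+\tau u_i)=\tau+a_i^\intercal(y-\pi^\star).\tag{4}$$
A decision call at $y+\tau u_i$ therefore gives the sign of one coordinate of the error. With $m$ such calls, all coordinates are bisected. The same directions can then be used with $\tau/2$.

In general, $\psi$ has a huge number of pieces, and the relevant pieces may change at every scale $\tau$. We show that an approximate form of (4) nevertheless holds over long ranges of scales, for directions selected from a random sample.

### 2.3 The algorithm

We use two published results.

**Fact 1** ([14]; [8, Theorem 4.3.13]). *Let a convex 3-Lipschitz function on $\mathbb R^d$, a cube of radius $R$, and $0<\alpha<R/2$ be given. A point of the cube whose value is within $\alpha$ of the minimum over the cube can be found with $p=\mathrm{poly}(d,\ln(R/\alpha))$ approximate evaluations. Each is made within distance $2^pR$ of the cube, with tolerance $2^{-p}R$.*

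**Fact 2** ([10, 13]). *Let a convex body in $\mathbb R^d$ contain a known cube of radius $R_1$ and lie in a known cube of radius $R_2$. With $\mathrm{poly}(d,\ln(R_2/R_1),\ln(1/\theta))$ membership tests, one can draw a point of the body whose distribution is within $\theta$ of uniform in total variation.*

All approximate evaluations below are obtained by bisection with decision calls. The algorithm may lower the dimension $d$ of the instance. Each such reduction multiplies the constant by 13, so we put $\bar\kappa:=13^m\kappa$.

The first routine certifies a bound on the gap. The second detects a large optimal set.

**Test$(y,h)$.** If $\psi(y)>\bar\kappa h$, fail. Otherwise, find a point $y'$ that minimizes $f$ over $C(y,4\bar\kappa h)$ to within $h/8$. Estimate $f(y)-f(y')$ to within $h/2$. Fail if the estimate exceeds $3h/2$, and otherwise return $y'$.

**Width$(y,h)$.** Let $R=16\bar\kappa h$. For each coordinate $i$ and each sign, find a point $p$ that minimizes $f(\pi)\mp(h/R)(\pi_i-y_i)$ over $C(y,R)$ to within $h/8$. If one of these runs gives $|p_i-y_i|\ge3R/4$, *reduce* the instance as follows. Put $\bar y=(y+p)/2$, fix the coordinate $\pi_i=\bar y_i$, and replace $\psi$ by
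$$\psi'(\pi):=\max\{\psi(\pi),\ \|\pi-\bar y\|-2R\}.$$
The current point becomes $\bar y$. A call for $\psi'$ costs one call for $\psi$.

The algorithm has three parameters, $\eta,\delta\in(0,1/4]$ and an integer $B$, which are chosen in Section 5. The *contraction factor* is $r=1/2+\eta$ with decision calls and $r=\eta$ with value calls. Define
$$\Lambda=12m^2,\qquad M=\big\lceil16m\Lambda\,\big(m\ln(65m\Lambda)+\ln(1/\delta)\big)\big\rceil,\qquad t=\frac{\eta\delta}{6144\,m^6\Lambda^2M},$$
$$\rho=\frac t{128m^2},\qquad \zeta=\frac t{\bar\kappa},\qquad\theta=\zeta^2,\qquad J=\frac{64\Lambda\bar\kappa^4}{t^2},\qquad\omega=Jr^B.$$
We require $r^{-B}\ge J^3$, which implies
$$\Lambda\omega^2\le r^B.\tag{5}$$

#### Algorithm YNP (yes-or-no pricing)

1. Set $y:=\pi^0$ and $h:=h_0$.
2. If $h\le\varepsilon h_0$ or $d=0$, stop and return $y$, completed with the fixed coordinates.
3. Set $y:=\mathrm{Test}(y,h)$ and run $\mathrm{Width}(y,h)$. If the instance is reduced, go to Step 2.
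4. *(Calibration.)* Put $T:=16\bar\kappa h/\theta$. Using Fact 2, draw $M$ independent points $(u,s)$ from
$$\{(u,s)\in\mathbb R^{d+1}\mid\|u\|\le4\bar\kappa,\ \ \psi(y+Tu)\le Ts,\ \ \psi(y-Tu)\le T(1-s)\}.\tag{6}$$
Let $\hat\varphi(u)$ denote an estimate of $\psi(y+Tu)/T$ to within $\theta$. For each sampled $u$, compute $\hat\varphi(u)$ and the vector $\hat g(u)$ with entries $(\hat\varphi(u+\zeta e_j)-\hat\varphi(u))/\zeta$.

   Select samples $u_1,\dots,u_d$ whose vectors $\hat g(u_i)$ form a basis in which every sampled $\hat g(u)$ has coefficients in $[-2,2]$. Let $G$ be the matrix with rows $\hat g(u_i)^\intercal$, and put $\nu_i:=\hat\varphi(u_i)$. If the sampled vectors do not span $\mathbb R^d$, set $y^B:=y$ and go to Step 6.
5. *(Rounds.)* Set $y^0:=y$. For $k=0,\dots,B-1$, put $\tau=r^kT$ and make one call at each point $y^k+\tau u_i$.
   - With decision calls, set $o_i:=-\rho/2$ if $\psi(y^k+\tau u_i)\le\tau\nu_i$, and $o_i:=\rho/2$ otherwise.
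   - With value calls, set $o_i:=\psi(y^k+\tau u_i)/\tau-\nu_i$.

   Then set $y^{k+1}:=y^k-\tau G^{-1}o$.
6. *(Check.)* If $\mathrm{Test}(y^B,\omega h)$ returns a point, take it as the new $y$. Otherwise, *repair*: apply $y:=\mathrm{Test}(y,h/8^k)$ for $k=0,1,\dots$ until $8^{-k-1}\le\omega$. In both cases, set $h:=\omega h$ and go to Step 2.

One execution of Steps 4–6 is a *block*. A *phase* is a maximal sequence of blocks on the same instance.

The basis in Step 4 is a barycentric spanner in the sense of Awerbuch and Kleinberg [3]. It is obtained by exchanging vectors as long as the absolute determinant more than doubles, and this needs no pricing call. Membership in (6) costs two decision calls.

## 3 Related works

### 3.1 The linear fractional pricing algorithm

The analysis of LFP [4], later applied to column generation [5], rests on the inequality $|\mu^{k+1}|\le|\mu^k|(1-s^k/s^{k+1})$. Here $s^k$ is the sum of the variables, which increases and is bounded. Hence most iterations contract strongly. Radzik [16] used the same inequality for Newton's method in fractional optimization.

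We keep this principle and replace $s$ by a volume. The idea that only a bounded number of scales are difficult also underlies the layered interior point methods of Vavasis and Ye [19] and Allamigeon et al. [1], which need the matrix explicitly.

In one dimension, Aravkin et al. [2] prove superlinear convergence of the secant and Newton methods for nonsmooth convex equations. Wang, Chen and Xia [20] determine the deterministic minimax error for concave root finding with slopes bounded away from zero and infinity. After $k$ first-order queries, it is $\exp(-k\ln k+O(k))$. Like theirs, our construction for Theorem 2(b) divides a fixed change of slope into equal parts.

### 3.2 Methods that use columns

A full call gives a subgradient of $f$. Cutting plane methods [14, 18] then solve the task with $O(m\ln(m\kappa/\varepsilon))$ calls.

Inequality (3) says that $S$ is a set of weak sharp minima [6]. For sharp problems, Charisopoulos and Davis [7] obtain local superlinear convergence by solving linear systems built from subgradients. Their method uses the optimal value, and their rate depends on the semismoothness constants of the function. Step 5 also solves linear systems, but its matrix is estimated once per block, and its rate is uniform over all $\kappa$-instances.

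### 3.3 Methods that use no column

Protasov [15] minimizes a convex function in dimension $m$ to relative accuracy $\varepsilon$ with $O(m^2\ln(m+1)\,\lambda)$ exact values. Lee, Sidford and Vempala [12] use $m^2$ membership queries, times a polynomial in $\lambda$ and in the logarithms of the other parameters.

Kerger [11] proves that deterministic methods need nearly $m^2$ values for general Lipschitz convex functions, already at polynomially small accuracy. This is compatible with our bounds, which use randomization and an error bound, and which have an additive polynomial term. Table 1 summarizes the comparison.

**Table 1:** Leading terms as $\varepsilon\to0$, for fixed $m$ and $\kappa\ge4m$.

| Calls | General convex methods | Algorithm YNP | Lower bound |
|---|---|---|---|
| decision | $m^2\,\mathrm{poly}(\lambda)$ [12] | $m\log_2(1/\varepsilon)$ | $m\log_2(1/\varepsilon)$ |
| value | $O(m^2\ln(m+1)\,\lambda)$ [15] | $2m\lambda/\ln\lambda$ | $m\lambda/\ln\lambda$ |
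| full | $O(m\lambda)$ [14, 18] | $2m\lambda/\ln\lambda$ | $m\lambda/\ln\lambda$ |

## 4 Basic properties

We first establish the correctness of the algorithm. We then identify the *regular* blocks, and show that these rarely need a repair. Throughout this section, the current instance has dimension $1\le d\le m$ and a constant $\kappa'\le\bar\kappa$.

### 4.1 Certificates and degeneracy

**Proposition 1** *A point returned by $\mathrm{Test}(y,h)$ has gap at most $h/8$. The routine does not fail if $\operatorname{gap}(y)\le h$.*

**Proof.** If $\operatorname{gap}(y)\le h$, then $\psi(y)\le\operatorname{dist}(y,S)\le\bar\kappa h$ and $f(y)-f(y')\le h$. Hence the routine does not fail.

Suppose that it returns $y'$. Then $f(y)-f(y')\le2h$, so $f>f(y)-3h$ on the cube. Assume that the cube misses $S$, and move from $y$ a distance $4\bar\kappa h$ towards a nearest point of $S$. By convexity and (3), this lowers $f$ by at least $4h$, a contradiction. The cube therefore meets $S$, and $\operatorname{gap}(y')\le h/8$. □

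**Proposition 2** *Let $\operatorname{gap}(y)\le h/8$. If $\mathrm{Width}(y,h)$ does not reduce the instance, then $S\subseteq C(y,16\bar\kappa h)$. Otherwise, it produces a $13\kappa'$-instance of dimension $d-1$ with the same minimum value, in which $\operatorname{gap}(\bar y)\le h$.*

**Proof.** Suppose that $S\not\subseteq C(y,R)$. By convexity, some boundary point $q$ of the cube has gap at most $h/8$. Say $q_i-y_i=R$; the other sign is symmetric. Comparing the corresponding point $p$ with $q$ gives
$$-(h/R)(p_i-y_i)\le h/8-h+h/8.$$
Thus $p_i-y_i\ge3R/4$, and the instance is reduced.

Now consider any reduction, and let $H=\{\pi\mid\pi_i=\bar y_i\}$. Comparing $p$ with $y$ gives $\operatorname{gap}(p)\le5h/4$, so $\operatorname{gap}(\bar y)\le h$. By (3), there are points $y^\star,p^\star\in S$ within $2\bar\kappa h=R/8$ of $y$ and $p$. They lie in $C(\bar y,R)$, on opposite sides of $H$, at distance at least $R/4$ from $H$.

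Consequently $S':=S\cap H\cap C(\bar y,2R)$ is nonempty. Since $\psi'\ge\psi$, the set $S'$ is the set of minimizers of the new instance, the minimum value is unchanged, and $\psi'=0$ on $S'$. Also $\psi'(\bar y)=\psi(\bar y)$.

It remains to prove the error bound. Let $\pi\in H$ have gap $\alpha>0$ in the new instance, and put $\beta=\kappa'\alpha$. Choose $q\in S$ with $\|\pi-q\|\le\beta$. Then
$$\psi'(\pi)=\alpha+\ell(q)-\ell(\pi)\le2\beta.$$
Hence $\|q-\bar y\|\le2R+3\beta$ and $|q_i-\bar y_i|\le\beta$.

Put $\xi=4\beta/(R+4\beta)$. Since $\beta(1-\xi)/\xi=R/4$, there is a point $v$ on the segment $[y^\star,p^\star]$ such that $q':=(1-\xi)q+\xi v$ lies in $H$. Moreover, $q'\in S$ and
$$\|q'-\bar y\|\le(1-\xi)(2R+3\beta)+\xi R\le2R,\qquad\|q'-q\|\le\xi(3R+3\beta)\le12\beta.$$
Thus $q'\in S'$ and $\|\pi-q'\|\le13\kappa'\alpha$. □

By Propositions 1 and 2, every instance has a constant at most $\bar\kappa$, and $\operatorname{gap}(y)\le h$ holds at each visit of Step 2. The gap in a reduced instance bounds the original gap from above. If $d=0$, the only remaining point is optimal. Therefore **the output is always correct**.

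Both routines cost $\mathrm{poly}(m,\ln\bar\kappa)$ calls. Indeed, they apply Fact 1 around a point with $\psi(y)\le\bar\kappa h$, and the Lipschitz property gives an initial interval for each bisection.

### 4.2 A monotone volume

For each phase, fix a point $\pi^\star\in S$, say the one of least Euclidean norm. For $\tau>0$, define
$$\psi_\tau(u)=\frac{\psi(\pi^\star+\tau u)}\tau,\qquad F_\tau(u)=\psi_\tau(u)+\psi_\tau(-u),$$
$$K_\tau=\{u\mid F_\tau(u)\le1\},\qquad W(\tau)=\int(1-F_\tau(u))_+\,du.$$
Because $\psi$ is convex and $\psi(\pi^\star)=0$, the value $\psi_\tau(u)$ is nondecreasing in $\tau$. Thus the symmetric convex set $K_\tau$ and the volume $W(\tau)$ can only grow as the scale $\tau$ decreases.

A block is *regular* if
$$\operatorname{diam}S\le\bar\kappa\,r^BT\qquad\text{and}\qquad W(r^BT)\le(1+t^2)\,W(\Lambda T).\tag{7}$$
This property depends only on the current instance and on $h$. It does not depend on the random choices made in the block.

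**Proposition 3** *If $\operatorname{diam}S\le\bar\kappa\tau$, then*
$$C(0,1/2)\subseteq K_\tau\subseteq C(0,2\bar\kappa),\qquad W(\tau)\le\operatorname{vol}K_\tau\le2d\,W(\tau).\tag{8}$$
*Every run has at most $I:=m\,\big(2+4m\ln(16\bar\kappa)/t^2\big)$ blocks that are not regular.*

**Proof.** We have $F_\tau(u)\le2\|u\|$, which gives the first inclusion. Since $\ell$ is affine,
$$\tau F_\tau(u)=\operatorname{gap}(\pi^\star+\tau u)+\operatorname{gap}(\pi^\star-\tau u).$$
Hence $u\in K_\tau$ implies $\operatorname{dist}(\pi^\star+\tau u,S)\le\bar\kappa\tau$, which gives the second inclusion.

On $K_\tau$, the function $F_\tau$ lies between zero and the norm whose unit ball is $K_\tau$. Integration gives $\operatorname{vol}K_\tau/(d+1)\le W(\tau)\le\operatorname{vol}K_\tau$, and (8) follows. As $F_\tau\le1/2$ on $C(0,1/4)$, we also have
$$2^{-d-1}\le W(\tau)\le(4\bar\kappa)^d.\tag{9}$$

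Consider a block that is followed by two more blocks of the same phase. Proposition 2, applied two blocks later, and (5) give
$$\operatorname{diam}S\le32\bar\kappa\omega^2h\le\bar\kappa r^BT.$$
So the first condition of (7) holds, and (9) is valid on the interval $[r^BT,\Lambda T]$.

By (5), the intervals of the odd-numbered blocks of a phase have disjoint interiors. The same holds for the even-numbered blocks. By (9), at most
$$\frac{2m\ln(16\bar\kappa)}{\ln(1+t^2)}\le\frac{4m\ln(16\bar\kappa)}{t^2}$$
of the blocks under consideration violate the second condition of (7). Add the last two blocks of the phase, and note that there are at most $m$ phases. □

### 4.3 Regular blocks

Fix a regular block. Write $\varphi=\psi_T$, $F=F_T$, $K=K_T$ and $w=(1-F)_+$. Let $\|\cdot\|_K$ be the norm with unit ball $K$. Let $g(u)$ be the gradient of $\varphi$, which exists almost everywhere. Two nonnegative quantities measure the change of $\varphi$ across the block and its curvature:
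$$D(u):=\varphi(u)-\psi_{r^BT}(u),\qquad\Sigma(u,v):=\varphi(u+v)+\varphi(u-v)-2\varphi(u).$$

**Lemma 1** *The functions $\varphi$ and $F$ are $\Lambda$-Lipschitz on $2K$ for the norm $\|\cdot\|_K$. If $u$ has density $w/W(T)$, then:*

*a) $\mathbb E\,D(u)\le t^2$;*

*b) $\mathbb E\,\Sigma(u,v)\le4m\Lambda^2\|v\|_K^2$ for $\|v\|_K\le1$;*

*c) $\Pr\big[\,|g(u)^\intercal v|\ge1/(16m)\,\big]\ge1/(16m\Lambda)$ for $\|v\|_K=1$.*

**Proof.** Let $K^+=K_{\Lambda T}\subseteq K$. By (7) and (8), $\operatorname{vol}K\le4d\operatorname{vol}K^+$.

Take $v\in K$ with $\|v\|_{K^+}=R$. Choose a linear form $l$ with $l(v)=R$ and $|l|\le1$ on $K^+$. By the Brunn–Minkowski inequality, the central section $K^+\cap\ker l$ is the largest section of $K^+$ parallel to $\ker l$. The double cone over this section with apexes $\pm v$ therefore has volume at least $(R/d)\operatorname{vol}K^+$. It lies in $K$, so $R\le4d^2$.

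It follows that $3K\subseteq\Lambda K^+$. On $3K$ we thus have
$$0\le\varphi(u)\le F(u)=\Lambda F_{\Lambda T}(u/\Lambda)\le\Lambda.$$
By convexity, both functions are $\Lambda$-Lipschitz on $2K$ for $\|\cdot\|_K$.

a) On $K$, we have $wD\le F-F_{r^BT}=(1-F_{r^BT})_+-w$. Hence
$$\int wD\le W(r^BT)-W(T)\le t^2W(T).$$

b) A change of variables gives
$$\int\Sigma(u,v)\,w(u)\,du=\int\big(\varphi(u+v)-\varphi(u)\big)\big(w(u)-w(u+v)\big)\,du.$$
The last integrand vanishes unless $u$ or $u+v$ lies in $K$. In that case both points lie in $2K$, so the integrand is at most $\Lambda^2\|v\|_K^2$. The set of such $u$ has volume at most $2\operatorname{vol}K\le4dW(T)$.

c) Choose a linear form $l$ with $l(v)=1$ and $|l|\le1$ on $K$. The function $lw^2$ is Lipschitz with compact support, so its derivative in direction $v$ integrates to zero. This gives $\int w^2=2\int l\,w\,\partial_vF$. By the Cauchy–Schwarz inequality and (8),
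$$\mathbb E\,|\partial_vF(u)|\ge\frac{\int w^2}{2W(T)}\ge\frac{W(T)}{2\operatorname{vol}K}\ge\frac1{4m}.$$
Now $\partial_vF(u)=(g(u)-g(-u))^\intercal v$, and $w$ is even. Hence $\mathbb E|g(u)^\intercal v|\ge1/(8m)$. The claim follows because $|g(u)^\intercal v|\le\Lambda$. □

The next proposition is the approximate form of (4). It holds for all scales of the block and all small displacements at once. The rounds of Step 5 can therefore depend on the sample in any way.

**Proposition 4** *In a regular block, with probability at least $1-3\delta$, Step 4 finds a basis such that*
$$\frac{\|v\|_K}{128m^2}\le\|Gv\|\le4\Lambda\|v\|\qquad\text{for all }v,\tag{10}$$
*and such that, for all $i$, all $\tau\in[r^BT,T]$ and all $v$ with $\|Gv\|\le\rho$,*
$$\big|\psi_\tau(u_i+v)-\nu_i-(Gv)_i\big|\le\eta\rho.\tag{11}$$

**Proof.** *The sample.* By Proposition 2, $\|y-\pi^\star\|\le\theta T$. Hence the body (6) contains the cube of radius $1/8$ centered at $(0,1/2)$, and $|\hat\varphi-\varphi|\le2\theta$. These two facts hold in every block, regular or not.

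For a uniform point of (6), the density of $u$ is proportional to $\tilde w=(1-\tilde F)_+$, where
$$\tilde F(u)=\frac{\psi(y+Tu)+\psi(y-Tu)}T,\qquad|\tilde F-F|\le2\theta.$$
The support of $\tilde w$ lies in $(1+2\theta)K$, so by (8) the constraint $\|u\|\le4\bar\kappa$ removes nothing. Moreover,
$$\int|\tilde w-w|\le2\theta(1+2\theta)^d\operatorname{vol}K\le8m\theta\,W(T).$$
Thus the whole sample is within $9m\theta M\le\delta$, in total variation, of $M$ independent points with density $w/W(T)$. At the price of $\delta$ in probability, we assume that it has this distribution.

*The affine approximation.* Let $v_1,\dots,v_d$ be an Auerbach basis of $\|\cdot\|_K$. This means that $\|v_j\|_K=1$ and that all points of $K$ have coordinates in $[-1,1]$ in this basis. Then $tK$ lies in the convex hull of the points $\pm dtv_j$.

The function $v\mapsto\varphi(u+v)-\varphi(u)-g(u)^\intercal v$ is convex and nonnegative. Its values at $v$ and $-v$ add up to $\Sigma(u,v)$. On $tK$, it is therefore at most
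$$\beta(u):=\sum_j\Sigma(u,dtv_j).$$
For $v\in tK$ and $\tau\in[r^BT,T]$, monotonicity in $\tau$ gives
$$\psi_\tau(u+v)\le\varphi(u)+g(u)^\intercal v+\beta(u).$$
Convexity, together with this bound at $-v$, gives
$$\psi_\tau(u+v)\ge2\psi_\tau(u)-\psi_\tau(u-v)\ge\varphi(u)+g(u)^\intercal v-2D(u)-\beta(u).$$

The finite differences satisfy
$$\|\hat g(u)-g(u)\|_1\le\gamma(u):=\sum_j\frac{\Sigma(u,\zeta e_j)+4\theta}\zeta.$$
Since $\|v\|\le2\bar\kappa t$ on $tK$, we obtain
$$\big|\psi_\tau(u+v)-\hat\varphi(u)-\hat g(u)^\intercal v\big|\le Z(u):=2\theta+2D(u)+\beta(u)+2\bar\kappa t\,\gamma(u).\tag{12}$$
Lemma 1 and $\|e_j\|_K\le2$ yield
$$\mathbb E\,Z(u)\le\big(2+2+4m^4\Lambda^2+40m^2\Lambda^2\big)t^2\le48m^4\Lambda^2t^2=\frac{\delta\eta\rho}M.$$
By Markov's inequality, with probability at least $1-\delta$, every sample satisfies $Z(u)\le\eta\rho$. On this event, every sample also satisfies
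$$|(\hat g(u)-g(u))^\intercal v|\le2\bar\kappa\gamma(u)\|v\|_K\le\frac{\|v\|_K}{64m}\qquad\text{for all }v.\tag{13}$$

*The basis.* The unit sphere of $\|\cdot\|_K$ has a net of mesh $1/(32m\Lambda)$ with at most $(65m\Lambda)^m$ points. By Lemma 1(c) and the choice of $M$, with probability at least $1-\delta$, each net point $v$ has a sample with $|g(u)^\intercal v|\ge1/(16m)$.

The Lipschitz bound then gives $\max_u|g(u)^\intercal v|\ge\|v\|_K/(32m)$ for all $v$, where $u$ ranges over the sample. By (13),
$$\max_u|\hat g(u)^\intercal v|\ge\|v\|_K/(64m).$$
In particular, the vectors $\hat g(u)$ span $\mathbb R^d$. The choice of the basis gives $\max_u|\hat g(u)^\intercal v|\le2d\|Gv\|$, which proves the left part of (10). For the right part,
$$\|Gv\|\le(\Lambda+1)\|v\|_K\le4\Lambda\|v\|.$$
Finally, $\|Gv\|\le\rho$ implies $v\in tK$, so (12) gives (11). □

**Proposition 5** *In a regular block, if (10) and (11) hold, then Step 6 needs no repair.*

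**Proof.** We show by induction that $\|G(y^k-\pi^\star)\|\le\rho\,r^kT$. For $k=0$, the left side is at most $4\Lambda\theta T\le\rho T$.

For the induction step, put $\tau=r^kT$ and $v=(y^k-\pi^\star)/\tau$. Then $\|Gv\|\le\rho$ and
$$\psi(y^k+\tau u_i)/\tau=\psi_\tau(u_i+v).$$
With value calls, (11) gives $|(Gv)_i-o_i|\le\eta\rho$. With decision calls, (11) places $(Gv)_i$ in $[-\rho,\eta\rho]$ when $o_i=-\rho/2$, and in $[-\eta\rho,\rho]$ when $o_i=\rho/2$. In both versions,
$$\|G(y^{k+1}-\pi^\star)\|=\tau\|Gv-o\|\le\tau r\rho.$$

By (10) and (8), we get $\|y^B-\pi^\star\|\le2\bar\kappa r^BT$. Since $f$ is 2-Lipschitz,
$$\operatorname{gap}(y^B)\le4\bar\kappa r^BT=64\bar\kappa^4r^Bh/t^2\le\omega h.$$
Proposition 1 completes the proof. □

## 5 Convergence of the minimum reduced cost

By (2), a rate for the gap is also a rate for the negative part of the minimum reduced cost. We make the blocks long enough to absorb the cost of calibration. We also make $\delta$ small enough to absorb the repairs in regular blocks.

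### 5.1 Geometric and super-geometric rates

**Proposition 6** *Let $\eta,\chi\in(0,1/4]$ and $P=m\ln(3\kappa)\ln(1/\eta)/\chi$. There are choices of $\delta$ and $B$ for which the expected number of calls is at most*
$$(1+7\chi)\,\frac{m\lambda}{\ln(1/r)}+\frac{P^{c_0}}{\eta^2},\tag{14}$$
*where $c_0$ is an absolute constant.*

**Proof.** Let $Q$ bound the number of calls in Step 3, Step 4 and one further Test. By Facts 1 and 2, we can take $Q=\mathrm{poly}(P,\ln(1/\delta))$ in every block, independently of $B$.

Since $P\ge4$, we can choose $\delta$ as a fixed negative power of $P$ such that $\delta Q\ln(1/\eta)\le\chi$. Put
$$B=\lceil(Q+4\ln J)/\chi\rceil.$$
As $\ln(1/r)\ge1/4$, we have $\ln J\le\chi B\ln(1/r)$. Hence $r^{-B}\ge J^3$, and the number of blocks is at most
$$N=\Big\lceil\frac\lambda{\ln(1/\omega)}\Big\rceil\le\frac\lambda{(1-\chi)B\ln(1/r)}+1.$$

A repair uses at most $\lceil\log_8(1/\omega)\rceil\le B\ln(1/\eta)$ Tests. By Propositions 4 and 5, a regular block needs a repair with probability at most $3\delta$, conditionally on the past. By Proposition 3, there are at most $I$ other blocks. There are also at most $m$ reductions.

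The expected number of calls is therefore at most
$$N(mB+Q)+(3\delta N+I)\,QB\ln(1/\eta)+mQ\ \le\ (1+4\chi)\,mBN+IQB\ln(1/\eta)+mQ.$$
Finally, $(1+4\chi)/(1-\chi)\le1+7\chi$, and $Q$, $B$ and $\eta^2I$ are bounded by fixed powers of $P$. □

**Theorem 1** *Consider the task of Section 2.1 for LP, or for any $\kappa$-instance of dimension $m$.*

*a) For every $\chi\in(0,1]$, Algorithm YNP solves it with an expected number of decision calls at most*
$$(1+\chi)\,m\log_2(1/\varepsilon)+\mathrm{poly}(m,\ln\kappa,1/\chi).$$

*b) There is an absolute constant $C$ with the following property. Let $\lambda=\ln(1/\varepsilon)\ge e^4$ and $\Gamma=m\ln(3\kappa)\ln\lambda$. If $\lambda\ge\Gamma^{2C}$, Algorithm YNP solves the task with an expected number of value calls at most*
$$\frac{2m\lambda}{\ln\lambda-C\ln\Gamma}.$$

**Proof.** a) Apply Proposition 6 with both of its parameters equal to $\eta=\chi/20$. Then
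$$\ln(1/r)=\ln2-\ln(1+2\eta)\ge(1-3\eta)\ln2,\qquad\frac{1+7\eta}{1-3\eta}\le1+\chi.$$

b) Put $c_1=2c_0+2$ and $C=c_1+8$. Apply Proposition 6 with $\chi=1/\ln\lambda$ and $\eta=(\Gamma^{c_1}/\lambda)^{1/2}$. Both are at most $1/4$, and $P\le\Gamma^2$. The second term of (14) is thus at most $\lambda/\Gamma^2\le\lambda/\ln^2\lambda$. Since $r=\eta$, the total is at most
$$\Big(1+\frac8{\ln\lambda}\Big)\frac{2m\lambda}{\ln\lambda-c_1\ln\Gamma}\le\frac{2m\lambda}{\ln\lambda-C\ln\Gamma}.\qquad\square$$

For fixed $m$ and $\kappa$, part (b) says that $k$ value calls on average reduce the gap by a factor $k^{-(1-o(1))k/(2m)}$. This is a super-geometric rate obtained from ordinary pricing, without any column.

### 5.2 Special cases

Suppose first that $A\ge0$ has no zero column, as in set partitioning. Scale each column, with its cost, so that its entries sum to one. This leaves the dual unchanged and gives $\mu(\pi-\alpha\mathbf 1)=\mu(\pi)+\alpha$. Every decision call then amounts to asking whether some column has a negative reduced cost. Theorem 1(a) holds for these calls, with $\kappa$ computed for the scaled program.

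Next, integer data allow an exact solution.

**Corollary 1** *Let LP have an optimal solution and integer data, with $|c_j|\le2^L$ and the entries of $A$ and $b$ at most $\Delta\ge2$ in absolute value. Given $L$, $\Delta$ and $\chi\in(0,1]$, an optimal dual vector can be found with*
$$(1+\chi)\,mL+\mathrm{poly}(m,\ln\Delta,1/\chi)$$
*decision calls on average. An optimal primal solution then requires $\mathrm{poly}(m,\ln\Delta)$ full calls.*

**Proof.** By Cramer's rule, the scaling of Section 2 applies with $a=m\Delta$ and $\sigma=2m(m\Delta)^m$. The subdeterminant form of Hoffman's bound [17, Theorem 10.5] gives $\ln\kappa=O(m\ln(m\Delta))$. Apply Theorem 1(a) with $\pi^0=0$, $h_0=2^{L+1}$ and $\varepsilon=1/(\kappa h_0)$. Rounding the result gives an integer vector $\hat\pi$ within $3/2$ of $S$.

In the original units, maximize $b^\intercal v-\sigma\alpha$ subject to
$$\|v\|\le2,\qquad0\le\alpha\le5m\Delta,\qquad a_j^\intercal v-\alpha\le c_j-a_j^\intercal\hat\pi\quad\text{for all }j.$$
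The numbers $c_j-a_j^\intercal\hat\pi$ are integers, and they are at least $-2m\Delta$. Those above $2m\Delta$ give redundant inequalities. The polytope is thus described by integers of size $O(m\Delta)$, and it contains the cube of radius $1/2$ centered at $(0,4m\Delta+1)$. By (2), its maximizers have $\alpha=0$ and $\hat\pi+v\in S$.

A decision call tests membership in this polytope. Hence a maximizer is found with $\mathrm{poly}(m,\ln\Delta)$ calls [8, Sections 4.3 and 6.3].

A full call gives separation, so $\mathrm{poly}(m,\ln\Delta)$ full calls give optimal multipliers on the generated inequalities [8, Lemma 6.5.15]. One maximizer has $\|v\|\le3/2$ and $\alpha=0$. The multipliers of $\|v\|\le2$ and $\alpha\le5m\Delta$ therefore vanish. The multipliers $x$ of the columns satisfy $Ax=b$ and complementary slackness, so they are optimal for LP. □

Finally, Theorem 1 applies to derivative-free convex minimization. Neither the optimal value nor uniqueness of the minimizer is required.

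**Corollary 2** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, and suppose that it attains its minimum $\phi^\star$. Assume that $\operatorname{dist}(x,\arg\min\phi)\le\kappa\,(\phi(x)-\phi^\star)$ for all $x$, with a known $\kappa\ge1$. Let $x^0$, $\alpha^0$ and $h_0>0$ be given, with $\phi(x^0)-\phi^\star\le h_0$ and $|\alpha^0-\phi(x^0)|\le h_0$.*

*Then a point with $\phi(x)-\phi^\star\le\varepsilon h_0$ can be found within the bounds of Theorem 1, taken with $m=d+1$ and constant $4\kappa$. A decision call asks whether $\phi(x)\le\alpha$, and a value call returns $\phi(x)$.*

**Proof.** Take $\psi(x,\alpha)=(\phi(x)-\alpha)_+/2$ and $\ell(x,\alpha)=\alpha/4$. Considering both signs of $\phi(x)-\alpha$ gives
$$f(x,\alpha)-\phi^\star/4\ge\tfrac14\max\{\phi(x)-\phi^\star,\ |\alpha-\phi^\star|\}.$$
Thus $f$ is a $4\kappa$-instance with $S=\arg\min\phi\times\{\phi^\star\}$. The gap at $(x^0,\alpha^0)$ is at most $h_0$. One Test lowers it to $h_0/8$, at a cost that is absorbed by the additive term of (14). Reducing this bound by the factor $\varepsilon$ gives the required point. □

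### 5.3 Lower bounds

The next theorem bounds what any algorithm can achieve. Its last part concerns heuristic pricing, a possibility raised at the end of [4]. For $0<\vartheta<1$, a *$\vartheta$-approximate call* is like a full call, except that it may return any column of reduced cost at most $(1-\vartheta)\mu(\pi)$.

**Theorem 2** *On linear programs with $m$ rows and $\kappa=4m$, every algorithm for the task needs, in the worst case, the following expected numbers of calls.*

*a) At least $m\log_2(1/\varepsilon)-m\log_2(2m)$ decision calls.*

*b) At least $(1-o(1))\,m\lambda/\ln\lambda$ full calls as $\ln(2m)/\ln\lambda\to0$, and $\Omega(m\lambda/\ln\lambda)$ full calls whenever $\lambda/m$ exceeds an absolute constant.*

*c) At least $\dfrac m4\Big(\dfrac{\lambda-\ln(2m)}{\ln\lceil160m/\vartheta\rceil}-1\Big)$ $\vartheta$-approximate calls.*

**Proof.** In each family below, $\pi^0=0$ and the instance is chosen uniformly. It suffices to bound the average cost of a deterministic algorithm.

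a) We may assume $\varepsilon<1/(2m)$. Let $A$ be the identity, $b=\mathbf 1/(2m)$, and $c\in\{0,\dots,R\}^m$ with $R=\lceil1/(2m\varepsilon)\rceil-1$. Then $\operatorname{gap}(\pi)\ge\|\pi-c\|/(2m)$, and $h_0=R/2$ is valid. A correct output is at distance less than $1/2$ from $c$, so it determines $c$. A binary tree that separates $(R+1)^m$ instances has average depth at least $m\log_2(R+1)$.

b) Take integers $q>4$ and $H\ge5q$. Let $N$ be the largest integer with $H^{N-1}<1/(2m\varepsilon)$; we may assume $N\ge2$. For each row $i$, choose digits $q_{i2},\dots,q_{iN}\in\{1,\dots,q\}$ and put
$$p_{i1}=H^{N-1},\qquad p_{ij}=p_{i,j-1}-q_{ij}H^{N-j}.$$
Each $p_{ij}$ is a positive multiple of $H^{N-j}$, and it determines $p_{i1},\dots,p_{i,j-1}$.

Column $(i,j)$ is $\alpha_je_i$ and has cost $\alpha_jp_{ij}$, where $\alpha_j=1-j/(2N)$. Let $b=\mathbf 1/(4m)$. The optimal dual vector is $\pi^\star=(p_{iN})_i$, and the optimal primal variables sum to $1/2$. Because $\psi(\pi)\ge\max_i(\pi_i-\pi^\star_i)_+/2$, we have
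$$\operatorname{gap}(\pi)\ge\|\pi-\pi^\star\|/(4m).$$
With $h_0=H^{N-1}/4$, a correct output therefore identifies one of the $q^{m(N-1)}$ instances.

We now count the possible sequences of answers. Break ties by a fixed order on the pairs $(i,j)$. The *depth* of row $i$ is the largest index $j$ returned in that row, initially 1. All columns up to the current depths are known. An answer that increases no depth is determined by the past and the query: it is the best known column, or a report of feasibility.

If a new column $(i,j)$ is returned, its reduced cost is negative and at most that of $(i,j-1)$. Hence
$$-qH^{N-j}<\pi_i-p_{i,j-1}\le2NqH^{N-j}.$$
If $H\ge5Nq$, this gives
$$|\pi_i-p_{i,j-1}|<H^{N-j+1}/2.\tag{15}$$
Thus $\pi_i$ and $j$ determine $p_{i,j-1}$. The answer is then determined by the row, the increase in depth, and the digit $q_{ij}$.

The increases add up to at most $m(N-1)$. Over $k$ calls, they form at most $2^{m(N-1)+k}$ sequences. So at most $2^{m(N-1)}(2mq)^k$ instances are solved within $k$ calls. It follows that the average number of calls is at least
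$$\big(1-2^{-m(N-1)}\big)\,m(N-1)\,\frac{\ln(q/4)}{\ln(2mq)}.\tag{16}$$

Take $H=5q\lceil\lambda\rceil$. Then $N\le\lceil\lambda\rceil$, so $H\ge5Nq$, and $N\ge(\lambda-\ln(2m))/\ln H$. The choice $q=\big\lceil\exp\sqrt{\ln(2m)\ln\lambda}\,\big\rceil$ gives the first claim. The choice $q=\lceil\lambda\rceil$ gives the second.

c) Use the same family with all $\alpha_j=1/2$, $q=32m$ and $H=\lceil5q/\vartheta\rceil$. If a known column is an admissible answer, return the best known column. Otherwise, if $\pi$ is infeasible, take a most violated row $i$ and return its admissible column of least index $j$.

Column $(i,j-1)$ is then not admissible, so
$$0<\vartheta(\pi_i-p_{iN})<p_{i,j-1}-p_{iN}\le2qH^{N-j}.$$
This again gives (15), and hence (16). Here $\ln(q/4)/\ln(2mq)=1/2$, so (16) is at least $m(N-1)/4$. □

Part (c) shows that a fixed relative error in the pricing step rules out a super-geometric worst-case rate, even when columns are returned. By Theorem 1(b), exact values give such a rate without any column.

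## 6 Conclusion

We have shown that, given an error-bound constant, the dual of a linear program can be solved with asymptotically one yes-or-no pricing answer per bit of the solution. The additive overhead is polynomial in the number of rows, in the logarithm of that constant, and in $1/\chi$. With the value of the minimum reduced cost, the convergence becomes super-geometric. Access to the columns can then save at most a factor of two in the worst-case leading term. Both results come from one monotone volume, which takes the place of the sum of the variables in the analysis of LFP.

Three questions remain open. We do not know whether the factor of two is necessary. We do not know whether a deterministic algorithm can achieve the same leading terms with polynomial overhead. Finally, the calibration is designed for the proof, and a practical method would need a much cheaper way of choosing the $m$ directions.
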